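# Localization of Electrical Flows and p Resistances on Arbitrary Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a flow-based distance is decided near its two nodes when no geometric model of the graph is assumed. We study the $p$ resistance, which needs a nonlinear optimization for each pair, and the $R_p$ distance of Nguyen and Mamitsuka, which is the $\ell^p$ norm of the electrical flow. We prove three results with constants independent of the size of the graph. First, on every unweighted graph, the unit current between the ends of a random edge exceeds $\lambda$ on at most $4/\lambda$ edges in expectation. This is sharp up to the constant and strengthens the known logarithmic localization of electrical flows. Second, for every $1<p<\infty$ and every weighted graph, the normalized $p$ resistance across most edges is determined to accuracy $\varepsilon$ by a number of nearby edges quasi-polynomial in $1/\varepsilon$. Third, for $1<p<2$, on vertex-transitive graphs of bounded degree, $R_p^p$ and the $p$ resistance agree up to a constant for all pairs. Both are given by a formula in the volume growth, which locates their phase transition. All three results come from an extension of Foster's theorem to every scale.

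## 1 Introduction

Distances built from flows are used in clustering and semi-supervised learning because they account for all routes between two nodes. They are useful only if they respond to the graph at large. On large random geometric graphs, resistance distance fails this test, since it is asymptotically a function of two degrees (von Luxburg et al., 2014).

Two remedies replace the quadratic energy by a $p$-th power. The $p$ resistance minimizes the new energy (Herbster and Lever, 2009; Alamgir and von Luxburg, 2011), at the cost of one optimization over the whole graph for each pair. Nguyen and Mamitsuka (2016) instead evaluate the new energy on the electrical flow, so that one matrix inversion serves all pairs. They prove that the resulting $R_p$ distance keeps global information at $p=1$ on random geometric graphs. Three questions remain. For which $p$ does the far part of the graph matter? Does $p$ resistance really need the whole graph? When is the cheap distance as good as the expensive one?

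Without geometry or expansion, the known bounds grow with the number $n$ of nodes or $m$ of edges. Schild et al. (2018) proved that the mean of $R_1$ over the edges of an unweighted graph is $O(\log^2 n)$. Gurel-Gurevich et al. (2026) obtained the optimal order $O(\log n)$, and interpolation then bounds the mean of $R_p^p$ by $O(\log^{2-p}n)$. Saito and Herbster (2023) showed that, on unweighted graphs, $R_p$ approximates the $p$-th root of $p$ resistance within $m^{|1/p-1/2|}$. Localization reduces this factor to $O(\log n)$ on edge-transitive graphs, and on all graphs after a suitable change of conductances (Goranci et al., 2026).

For $p=2$, qualitative locality of the resistance of a typical edge is known from the theory of random spanning trees (Lyons, 2005; Aldous and Lyons, 2007). Local algorithms exist under rapid mixing (Peng et al., 2021), while a worst-case edge can require linearly many queries (Cai et al., 2023). The arguments for $p=2$ rely on linearity. On vertex-transitive graphs, Benjamini and Kozma (2005) and Tessera and Tointon (2020) bound resistances and $p$ resistances through isoperimetry and growth. Their bounds concern optimal flows and do not control $R_p$ for $p<2$.

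This work removes the dependence on size in three ways.

1. **Electrical flows** satisfy a weak-$\ell^1$ bound on every unweighted graph. In particular, the mean of $R_p^p$ over edges is at most $4p/(p-1)$ (Corollary 3.5).
2. **The $p$ resistance** of a typical edge is local for all $1<p<\infty$, with no assumption on weights, degrees or expansion (Theorem 3.6). On unweighted graphs, a greedy local search computes it (Theorem 3.8).
3. **The two distances agree** up to a constant, for all pairs, on vertex-transitive graphs of bounded degree (Theorem 3.9).

The idea is to spread each source over a set of prescribed volume at the least electrical cost. This operation is known as partial balayage (Gustafsson and Sakai, 1994) or the divisible sandpile (Levine and Peres, 2009). Ouyang et al. (2026) used it for a weak-type bound on the first-order Riesz transform, and Wang (2026) did so on graphs. Electrical flows involve a second-order operator, which has no such bound in general (Section 4.1). Our new step is a trace inequality that compares the sandpiles of neighboring sources.

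Section 2 fixes notation. Section 3 states the results and gives the short proofs. Section 4 tests them on examples, and Section 5 concludes. The longer proofs are in the supplementary material.

## 2 Problem Setting and Terminology

### 2.1 Distances on Graphs

**Graph.** Let $G=(X,E)$ be a finite connected simple graph with $n$ nodes and $m\ge1$ oriented edges. Edge $e$ has resistance $r_e>0$ and conductance $w_e=1/r_e$. The graph is *unweighted* if $r\equiv1$.

- Indicator vectors are written $1_x$ and $1_e$. Products of vectors are entrywise.
- For $e=(x,y)$, put $b_e=1_x-1_y$ and $\nabla g(e)=g(x)-g(y)$. Let $\operatorname{div}=\nabla^T$.
- The Laplacian is $L=\sum_e w_eb_eb_e^T$, with pseudo-inverse $L^+$.
- On node vectors of sum zero, $\langle\xi,\zeta\rangle_*=\xi^TL^+\zeta$ is an inner product, with norm $\|\cdot\|_*$.
- $E(S)$ is the set of edges with at least one end in $S\subseteq X$.
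- $sp(s,t)$ is the number of edges on a shortest path from $s$ to $t$.

**Flow and Energy.** A unit flow from $s$ to $t$ is a vector $Y\in\mathbb R^E$ with $\operatorname{div}Y=1_s-1_t$. Its energy is $E_p(Y)=\sum_e r_e|Y_e|^p$. For $1<p<\infty$, let $q=p/(p-1)$, and let $I_p(s,t)$ be the unit flow of least energy. The electrical flow is $I_2(s,t)=w\nabla L^+(1_s-1_t)$. The two distances are
$$pres(s,t)=E_p(I_p(s,t)),\qquad R_p(s,t)=E_p(I_2(s,t))^{1/p}.$$
Thus $pres\le R_p^p$. For an edge $e=(x,y)$, we write $pres(e)$, $R_p(e)$ and $I_p(e)$.

**Projection.** Let $\Pi_S$ be the orthogonal projection of $\mathbb R^E$ onto $\{\sqrt w\,\nabla g: g=0\text{ off }S\}$, and let $\Pi=\Pi_X$. Then
$$\Pi1_e=\sqrt{w_e}\,\sqrt w\,\nabla L^+b_e .$$
On an unweighted graph, $\Pi1_e=I_2(e)$.

### 2.2 Local and Global Information

Given $S\subseteq X$, the *local part* of an energy is its sum over $E(S)$, and the *global part* is the rest. Nguyen and Mamitsuka (2016) take $S=\{s,t\}$ and ask whether the ratio of global to local part tends to infinity. We also allow larger sets.

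For an edge $e$, define
$$pres_S(e)=\min\{E_p(Y):\operatorname{div}Y=b_e\text{ on }S\}.$$
This is the $p$ resistance after all nodes outside $S$ are merged. It depends only on the edges in $E(S)$, increases with $S$, and equals $pres(e)$ for $S=X$.

The restriction of $I_p(e)$ to $E(S)$ is feasible in this minimum. Hence the global part of $pres(e)$ is at most $pres(e)-pres_S(e)$.

## 3 Local and Global Parts of $R_p$ and $p$ Resistance

### 3.1 Definition

**Definition 3.1** *(Spreading).* Fix node masses $\pi(x)>0$ and a real number $0<k\le\pi(X)$. Let
$$\mathcal C_k=\Big\{\nu\in\mathbb R^X:\ \sum_z\nu(z)=1,\ \ \nu\le\pi/k\Big\}.$$
For a probability vector $\xi$, let $\mathcal P_k\xi$ be the point of $\mathcal C_k$ nearest to $\xi$ in $\|\cdot\|_*$. Write $\nu_x=\mathcal P_k1_x$.

**Lemma 3.2.** *A vector $\nu\in\mathcal C_k$ equals $\mathcal P_k\xi$ if and only if $\xi-\nu=Lu$ for some $u\ge0$ with $\nu=\pi/k$ on $\{u>0\}$. In that case $\nu\ge\xi$ on $\{u=0\}$, $\nu$ is a probability vector, and $\pi(\{u>0\})\le k$.*

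*Proof.* The first claim is the Karush–Kuhn–Tucker condition for a convex quadratic program with linear constraints. Here $u$ is the multiplier of $\nu\le\pi/k$. Where $u=0$ we have $Lu\le0$, so $\nu\ge\xi\ge0$. Elsewhere $\nu=\pi/k$. The last claim follows from $\sum\nu=1$. □

Writing $1_x-\nu_x=Lu_x$, we obtain
$$I_2(s,t)=w\nabla u_s-w\nabla u_t+w\nabla L^+(\nu_s-\nu_t).\tag{1}$$
The first two terms have small support. The third has quadratic energy $\|\nu_s-\nu_t\|_*^2$.

### 3.2 Localization of Electrical Flows

**Theorem 3.3** *(Foster's theorem at scale $k$).* *On every weighted graph,*
$$\sum_{e=(x,y)}w_e\|\nu_x-\nu_y\|_*^2\le\frac{\pi(X)}k-1.$$

For $\pi\equiv1$ and $k=1$, equality holds and is the identity of Foster (1949).

*Proof.* Nearest points in a convex set satisfy $\langle1_x-\nu_x,\nu_x-\nu_y\rangle_*\ge0$. Adding the same inequality with $x$ and $y$ exchanged gives
$$\|\nu_x-\nu_y\|_*^2\le\langle\nu_x-\nu_y,1_x-1_y\rangle_*.$$
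Let $Q$ be the matrix with columns $\nu_x$. Its entries sum to $n$, and $L^+L$ is the projection orthogonal to constants. So the sum in the theorem is at most
$$\sum_ew_e\,b_e^TQ^TL^+b_e=\operatorname{tr}(Q^TL^+L)=\operatorname{tr}Q-1.$$
Finally, $\operatorname{tr}Q=\sum_x\nu_x(x)\le\pi(X)/k$. □

**Theorem 3.4.** *For every weighted graph, all edge masses $\mu_e>0$ and every real $k>0$, there are node sets $S_e$ with $\mu(E(S_e))\le k$ and*
$$\sum_e\|\Pi1_e-\Pi_{S_e}1_e\|_2^2\le\frac{4\mu(E)}k .$$

*Proof.* If $k\ge\mu(E)$, take $S_e=X$. Otherwise spread with parameter $k/2$ and masses $\pi(x)=\mu(E(\{x\}))$, so that $\pi(X)=2\mu(E)$. For $e=(x,y)$, let $S_e=\{u_x>0\}\cup\{u_y>0\}$. Lemma 3.2 gives $\mu(E(S_e))\le k$.

The vector $\Pi_{S_e}1_e$ is the point nearest to $\Pi1_e$ in the range of $\Pi_{S_e}$. This range contains $\sqrt{w_e}\sqrt w\,\nabla(u_x-u_y)$, whose squared distance from $\Pi1_e$ is $w_e\|\nu_x-\nu_y\|_*^2$ by (1). Apply Theorem 3.3. □

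**Corollary 3.5.** *On every unweighted graph, the following statements hold.*

1. *For all $\lambda>0$, at most $4m/\lambda$ ordered pairs of edges $(e,f)$ have $|I_2(e)_f|>\lambda$.*
2. *For all $p>1$, $\ \frac1m\sum_eR_p(e)^p\le\frac{4p}{p-1}$.*
3. *For $1<p<2$ and $k>0$, there are sets $S_e$ with $|E(S_e)|\le k$ for which the global part of $R_p(e)^p$ has mean at most $\frac{4p\,k^{1-p}}{(p-1)(2-p)}$.*

*Proof.* Take $\mu\equiv1$ in Theorem 3.4. Since $\Pi_{S_e}1_e$ vanishes off $E(S_e)$, at most $4m/(k\lambda^2)$ of the pairs have $f\notin E(S_e)$. At most $mk$ have $f\in E(S_e)$. The choice $k=2/\lambda$ proves the first statement.

For the second, integrate $4/\lambda$ against $p\lambda^{p-1}d\lambda$ over $(0,1)$, noting that no current exceeds 1. For the third, integrate $\min\{4/\lambda,\,4/(k\lambda^2)\}$ instead. □

Integrating $\min\{m,4/\lambda\}$ over $(0,1)$ recovers the $O(\log n)$ bound on the mean of $R_1$.

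### 3.3 Locality of $p$ Resistance

For $p\ne2$, optimal flows do not superpose, so the trace argument does not apply to them directly. However, Theorem 3.4 allows arbitrary conductances and masses. By fitting both to the nonlinear flows, one scale at a time, we obtain the following.

**Theorem 3.6.** *Let $1<p<\infty$ and $b=\max\{p,q\}$. There are $c,C>0$, depending only on $p$, with the following property. For every weighted graph and every $k\ge2$, there are node sets $S_e$ with $|E(S_e)|\le k$ and*
$$\frac1m\sum_e\frac{pres(e)-pres_{S_e}(e)}{r_e}\le C\exp\!\big(-c(\log k)^{2/b}\big).\tag{2}$$
*Every term on the left is nonnegative. For $p=2$, the right side can be replaced by $4/k$.*

**Corollary 3.7.** *The same bounds hold with $S_e$ replaced by the set $B_k(e)$ of nodes within $k$ hops of $e$. Consequently, along any Benjamini–Schramm convergent sequence of unweighted graphs of bounded degree, the distribution of $pres(e)$ over edges converges, and its limit depends only on the limit graph.*

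The proofs are in Supplement A.

### 3.4 Computing $p$ Resistance

On an unweighted graph, suitable sets can be found without seeing the rest of the graph. Given an edge $e$ and a tolerance $\lambda$, start with $S=\emptyset$ and repeat the following steps.

- Compute the flow $Y$ attaining $pres_S(e)$.
- If some node $z$ has $|\operatorname{div}Y(z)-b_e(z)|>\lambda\deg z$, add it to $S$. Otherwise return $pres_S(e)$.

Only the ends of $e$ and the neighbors of $S$ need to be tested. The degree-proportional tolerance resembles the one in $p$-norm flow diffusion (Fountoulakis et al., 2020).

**Theorem 3.8.** *Let $1<p<\infty$ and $0<\varepsilon<1/2$. For suitable $C,C'$ depending only on $p$, take $\lambda=\exp(-C(\log\frac1\varepsilon)^{b/2})$. On every unweighted graph, the search stops with $|E(S)|\le\lambda^{-C'}$. For all but at most $\varepsilon m$ edges $e$, its output is within $\varepsilon$ of $pres(e)$.*

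Thus neither the number nor the size of the optimization problems depends on the graph. The proof is in Supplement A.

### 3.5 Comparison of $R_p$ with $p$ Resistance Distance

We now turn to arbitrary pairs. Let $G$ be unweighted and vertex-transitive, of degree $\Delta$. Let $V(\ell)$ be the number of nodes at distance less than $\ell$ from a given node.

Define $\kappa$ so that the smallest orbit of edges under automorphisms has size $m/\kappa$. Every orbit covers all nodes, so $\kappa\le\Delta$. If $G$ is also edge-transitive, then $\kappa=1$.

**Theorem 3.9.** *Let $1<p<2$, and put*
$$F_p(s,t)=\sum_{\ell=1}^{sp(s,t)}\Big(\frac{\ell}{\Delta V(\ell)}\Big)^{p-1}.$$
*There are $c,C>0$, depending only on $p$, such that for every such graph and all $s\neq t$,*
$$c\,F_p(s,t)\le pres(s,t)\le R_p(s,t)^p\le C\kappa^{p/2}F_p(s,t).$$

The proof is in Supplement B. In particular, on finite Cayley graphs of bounded degree, the ordinary electrical flow between any two nodes is optimal in $\ell^p$ up to a constant.

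### 3.6 The phase transition

Take $S=\{s,t\}$. The local parts of $R_p^p$ and of $pres$ both lie between $\Delta^{1-p}$ and $2\Delta$, because a unit of flow leaves $s$ and no edge carries more than 1. Theorem 3.9 therefore gives an exact criterion.

**Corollary 3.10.** *Let $1<p<2$. Along any sequence of vertex-transitive graphs of bounded degree, with chosen pairs $(s,t)$, the following are equivalent:*

1. *The global part of $R_p^p$ dominates its local part.*
2. *The global part of $pres$ dominates its local part.*
3. *$F_p(s,t)\to\infty$.*

If $V(\ell)\asymp\ell^d$ and $sp(s,t)\to\infty$, the criterion is $(d-1)(p-1)\le1$. This agrees with the exponent $1+1/(d-1)$ that Alamgir and von Luxburg (2011) found for $p$ resistance. The corollary also applies when the growth rate changes from scale to scale.

## 4 Examples

We use examples that can be solved by hand in place of numerical experiments.

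### 4.1 Exceptional edges

Join $s$ and $t$ by one edge and by $\ell$ disjoint paths of length $\ell$. Each path carries current $1/(2\ell)$, so $R_p(s,t)^p\ge2^{-p}\ell^{2-p}$, whereas $pres(s,t)\le1$. Hence Corollary 3.5 needs its average, and the comparison in Theorem 3.9 fails on general graphs.

### 4.2 Two clusters

Join the roots of two complete binary trees of depth greater than $k$ by an edge $e$. Then $pres(e)=1$. After merging the nodes outside $B_k(e)$, we may route an amount $\tau$ evenly through the two trees. This gives
$$pres_{B_k(e)}(e)\le(1-\tau)^p+2\tau^p\sum_{j\ge1}2^{j(1-p)}.$$
For a small fixed $\tau$, the right side is a constant below 1. So an edge between clusters can carry global information. Theorem 3.6 says that such edges are rare in every graph.

### 4.3 Sharpness

Take cubic graphs with girth tending to infinity. For fixed $k$, the neighborhood of $e$ is eventually a tree, with $2^{j+1}$ edges at level $j$. Each side has resistance less than 1 to the merged node. So $\Pi_{B_k(e)}1_e$ carries at least $2^{-j}/3$ on each edge at level $1\le j\le k$.

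By Corollary 3.7 with $p=2$, its squared distance from $I_2(e)$ has mean at most $4/k$. Since $k$ is arbitrary, for each fixed $j$ and all but a vanishing fraction of the edges $e$, the current $I_2(e)$ exceeds $2^{-j}/4$ on all of level $j$.

Thus the orders $1/\lambda$ and $1/(p-1)$ in Corollary 3.5 are sharp. At $p=1$, every level contributes at least $1/2$, so no bounded set of edges captures $R_1$.

## 5 Conclusion

Across a typical edge of any graph, $p$ resistance is local for every $1<p<\infty$. On unweighted graphs, the energy of $R_p$ is likewise localized for $p>1$, and this fails at $p=1$. On vertex-transitive graphs of bounded degree, the two distances are equivalent for all pairs when $1<p<2$, and volume growth decides whether they keep global information.

Two questions are left open. We do not know whether the rate in (2) can be made polynomial in $k$ for $p\ne2$. We also do not know the weakest homogeneity assumption under which Theorem 3.9 holds.

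# Supplementary Material

Constants $c,C>0$ depend only on $p$ and may change from line to line.

## A Proofs for Sections 3.3 and 3.4

Put $a=\min\{p,q\}$ and $b=\max\{p,q\}$, so that $1/a+1/b=1$. The truncation in A.3 follows the commutator method of Jawerth et al. (1986); see also Iwaniec and Sbordone (1994). The absorption in A.4 is a form of hole filling (Widman, 1971).

### A.1 Stable sets

Let $\mathcal G_S=\{r^{-1/p}\nabla g:g=0\text{ off }S\}$ and $\rho_S(e)=pres_S(e)/r_e$. The substitution $\theta=(r/r_e)^{1/p}Y$ gives
$$\rho_S(e)=\min\{\|\theta\|_p^p:\ 1_e-\theta\perp\mathcal G_S\}.$$
Let $\theta$ be the minimizer and $\omega=\operatorname{sgn}(\theta)|\theta|^{p-1}$. We call $(\theta,\omega)$ the *optimal pair*. First-order optimality gives $\omega\in\mathcal G_S$, so
$$\omega(e)=\langle\theta,\omega\rangle=\|\theta\|_p^p=\|\omega\|_q^q=\rho_S(e)\le1.\tag{3}$$
For $h\in\mathcal G_S$ we have $h(e)=\langle\theta,h\rangle$. Young's inequality therefore gives
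$$\frac{\rho_S(e)}p=\max_{h\in\mathcal G_S}\Phi(h),\qquad\Phi(h)=h(e)-\frac{\|h\|_q^q}q,\tag{4}$$
with the maximum attained at $\omega$.

For $\Lambda\ge2$, call $S$ *$\Lambda$-stable for $e$* if
$$|\langle1_e-\theta,h\rangle|\le\|h\|_q/\Lambda\qquad\text{whenever }h\in\mathcal G_U\text{ and }|E(U)|\le\Lambda.$$
The set $X$ is always stable.

**Lemma A.1.** *Every edge has a $\Lambda$-stable set with $|E(S)|\le\Lambda^C$. On an unweighted graph, the search of Section 3.4 with $\lambda=1/(2\Lambda^3)$ finds one.*

*Proof.* The first-order Taylor remainder of $|x|^q$ at increment $y$ is at most $C|y|^q$ if $q\le2$, and at most $C(|x|^{q-2}y^2+|y|^q)$ if $q\ge2$. By Hölder's inequality and (3),
$$\Phi(\omega+h)\ge\Phi(\omega)+\langle1_e-\theta,h\rangle-C\|h\|_q^a\qquad(\|h\|_q\le1).$$
Suppose that $h\in\mathcal G_U$ has $\|h\|_q=1$ and $|\langle1_e-\theta,h\rangle|\ge\beta$, where $0<\beta\le1/2$. Move from $\omega$ by $\pm c\beta^{1/(a-1)}h$ and use (4). This gives
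$$\rho_{S\cup U}(e)\ge\rho_S(e)+\beta^{C}.\tag{5}$$
Start from $S=\emptyset$ and add a violating set $U$ as long as one exists. Since $\rho_S\le1$, this stops within $\Lambda^C$ rounds, which proves the first claim.

In the unweighted search, suppose that $z$ is added. The unit vector $h=\nabla1_z/(\deg z)^{1/q}$ satisfies
$$2\ge|\langle1_e-\theta,h\rangle|>\lambda(\deg z)^{1/p}.$$
Thus $\deg z\le(2/\lambda)^p$, and (5) applies with $\beta=\lambda$. So the search stops with $|E(S)|\le\Lambda^C$.

To check stability at that point, let $g$ vanish off $U$, where $|E(U)|\le\Lambda$. If $U=X$, subtract a constant so that $g$ vanishes somewhere. Then $\max|g|\le\|\nabla g\|_1\le\Lambda\|\nabla g\|_q$. The stopping rule gives
$$|\langle1_e-\theta,\nabla g\rangle|\le\lambda\sum_{z\in U}|g(z)|\deg z\le2\lambda\Lambda^2\|\nabla g\|_q=\|\nabla g\|_q/\Lambda.\qquad\square$$

**Proposition A.2.** *If $S_e$ is $\Lambda$-stable for $e$ for every edge $e$, then*
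$$\frac1m\sum_e\big(\rho_X(e)-\rho_{S_e}(e)\big)\le C\exp\!\big(-c(\log\Lambda)^{2/b}\big).$$

*Proof for $p=2$.* Here $\theta=\omega=\Pi_S1_e$, and
$$\rho_X(e)-\rho_S(e)=\|\Pi1_e-\Pi_S1_e\|_2^2=\langle1_e-\Pi_S1_e,\Pi1_e\rangle.\tag{6}$$
Take sets $U_e$ from Theorem 3.4 with $\mu\equiv1$ and $k=\Lambda$. By stability, the last expression with $S=S_e$ is at most $1/\Lambda+\|\Pi1_e-\Pi_{U_e}1_e\|_2$. Its mean is at most $1/\Lambda+2/\sqrt\Lambda$. □

Sections A.2–A.4 prove the proposition for $p\ne2$.

### A.2 Splitting a weighted projection

Let $N\ge1$ be an integer, let $\mu_f\ge2^{-N}$ be edge masses, and put $M=\mu(E)$. Write $\|\cdot\|_{s,\mu}$ for the norm of $L^s(\mu)$ and $\langle\cdot,\cdot\rangle_\mu$ for the inner product of $L^2(\mu)$. Then
$$\|h\|_{q,\mu}\le2^N\|h\|_{s,\mu}\qquad(1\le s\le q).\tag{7}$$
Let $P$ be the orthogonal projection of $L^2(\mu)$ onto $\mu^{-1/q}\mathcal G_X$. Put $K_f=P1_f/\mu_f$, so that $(Ph)(f)=\langle K_f,h\rangle_\mu$.

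**Lemma A.3.** *For every integer $J\ge N$, we can write $K_f=T_f+O_f$, where $T_f\in\mu^{-1/q}\mathcal G_{U_f}$ for some set $U_f$ with $|E(U_f)|\le2^{J+N}$, and*
$$\sum_f\mu_f\|T_f\|_{1,\mu}\le CJM,\qquad\sum_f\mu_f\|O_f\|_{a,\mu}\le C2^{-J/b}M.$$

*Proof.* Consider the auxiliary conductances $w=\mu^{1-2/q}r^{-2/p}$ and their projections $\Pi_S$. Multiplication by $\sqrt\mu$ is an isometry from $L^2(\mu)$ to $\ell^2$. It maps $\mu^{-1/q}\mathcal G_S$ onto the range of $\Pi_S$, and it maps $\sqrt{\mu_f}K_f$ to $\Pi1_f$.

For each integer $j$, Theorem 3.4 therefore gives vectors $K_f^j\in\mu^{-1/q}\mathcal G_{U_f^j}$ with $\mu(E(U_f^j))\le2^j$ and
$$\sum_f\mu_f\|K_f-K_f^j\|_{2,\mu}^2\le4M2^{-j}.$$
For $j=-N$ we may take $K_f^j=0$, because $\sum_f\|\Pi1_f\|_2^2\le m\le2^NM$.

The support of $K_f^{j+1}-K_f^j$ has mass at most $3\cdot2^j$. Apply Hölder's inequality on this support and Cauchy–Schwarz in $f$. For $1\le s\le2$, this gives
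$$\sum_f\mu_f\|K_f^{j+1}-K_f^j\|_{s,\mu}\le7M2^{-j(1-1/s)}.$$
Set $T_f=K_f^J$. Sum over $-N\le j<J$ with $s=1$, and over $j\ge J$ with $s=a$. □

### A.3 An estimate at one scale

Put
$$\delta=1-\tfrac2b=\tfrac2a-1>0,\qquad\gamma=\tfrac14\min\{\delta,\tfrac1b\},$$
$$N=\Big\lfloor\frac{\log_2\Lambda}{\lceil4b\rceil+1}\Big\rfloor,\qquad J=\lceil4b\rceil N,\qquad D=\lceil2\log_2N\rceil.$$
Then $2^{J+N}\le\Lambda$. We may assume that $N$ exceeds any given constant depending on $p$, since otherwise the proposition is trivial. In particular, $D\le N$.

Let $(\theta_e^0,\omega_e^0)$ be the optimal pair for $S_e$, and $(\theta_e^1,\omega_e^1)$ the optimal pair for $X$. Set
$$z_e(f)=|\theta_e^0(f)|^p+|\theta_e^1(f)|^p=|\omega_e^0(f)|^q+|\omega_e^1(f)|^q.$$
For each fixed $f$, rank the edges $e$ by decreasing $z_e(f)$, breaking ties arbitrarily. Let $z_i^*(f)$ be the value of rank $i$, and let it be zero for $i>m$. For $j\ge0$, define
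$$\eta_j(f)=2^jz^*_{2^j}(f),\qquad H_j=\sum_f\eta_j(f).$$
Monotonicity of $z^*$ and (3) give
$$\sum_{j>l}\eta_j(f)\le2\sum_{i\ge2^l}z_i^*(f)\quad(l\ge0),\qquad\sum_jH_j\le6m.\tag{8}$$

For an integer $l\in[N,2N]$, choose the masses
$$\mu_f=2^{-\gamma N}+\sum_{j\ge0}\big(2^{-\gamma|j-l|}+2^{-\gamma|j-l-D|}\big)\eta_j(f),\tag{9}$$
and write $M_l=\mu(E)$.

**Lemma A.4.** *For $N\le l\le2N$,*
$$\sum_{j>l+D}H_j\le CN^\delta M_l,\qquad\sum_e\big(\rho_X(e)-\rho_{S_e}(e)\big)\le CN^\delta M_l.$$

*Proof.* Fix $i,i'\in\{0,1\}$, and put $\sigma_e=1_e-\theta_e^i$ and $\omega_e=\omega_e^{i'}$. Assign exponent $p$ to the family $\sigma$ and exponent $q$ to the family $\omega$.

*Step 1: truncation.* Give the family of exponent $a$ the cutoff rank $2^l$, and the family of exponent $b$ the cutoff rank $2^{l+D}$. Define the tails by $\sigma_e''(f)=-\theta_e^i(f)$ and $\omega_e''(f)=\omega_e(f)$ when the rank of $e$ at $f$ is at least the respective cutoff, and by zero otherwise. The heads are $\sigma'=\sigma-\sigma''$ and $\omega'=\omega-\omega''$.

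Normalize by $\hat\sigma=\mu^{-1/p}\sigma$ and $\hat\omega=\mu^{-1/q}\omega$, and likewise for heads and tails. This turns the ordinary pairing and norms into those of $\mu$. Let $\phi$ be the normalized family of exponent $a$, and $\psi$ the one of exponent $b$. We claim that, for every $f$,
$$\sum_e|\phi_e'(f)|\le C2^{l/b},\qquad\sum_e|\phi_e''(f)|^2\le C2^{-l\delta},\tag{10}$$
$$\sum_e|\psi_e'(f)|^2\le C2^{(l+D)\delta},\qquad\max_e|\psi_e''(f)|\le2^{-(l+D)/b}.\tag{11}$$

At most $2^j$ edges have rank in $[2^j,2^{j+1})$. By (9), each of them satisfies
$$z_e(f)/\mu_f\le2^{-j+\gamma|j-t|}\qquad\text{for both }t=l\text{ and }t=l+D.$$
Apart from the term $1_e$, the three sums in (10) and (11) are thus bounded by
$$\sum_{j<l}2^{j/b+\gamma(l-j)/a},\qquad\sum_{j\ge l}2^{-j\delta+2\gamma(j-l)/a},\qquad\sum_{j<l+D}2^{j\delta+2\gamma(l+D-j)/b}.$$
By the choice of $\gamma$, these geometric series have the claimed orders. The term $1_e$ adds one head entry of size at most $2^{\gamma N}$, which is absorbed because $l\ge N$. The maximum in (11) follows from $\mu_f\ge\eta_{l+D}(f)$.

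*Step 2: an identity.* Use $P$ and Lemma A.3 for the masses (9). Since $P\hat\omega_e=\hat\omega_e$,
$$\langle\sigma_e',\omega_e\rangle=\langle P\hat\sigma_e,\hat\omega_e'\rangle_\mu-\langle\hat\sigma_e'',P\hat\omega_e'\rangle_\mu+\langle\hat\sigma_e',P\hat\omega_e''\rangle_\mu.\tag{12}$$
Up to order and sign, the last two terms are $\langle\phi_e'',P\psi_e'\rangle_\mu$ and $\langle\phi_e',P\psi_e''\rangle_\mu$.

*Step 3: the last two terms.* As $P$ is a contraction of $L^2(\mu)$, Cauchy–Schwarz with (10) and (11) gives
$$\sum_e|\langle\phi_e'',P\psi_e'\rangle_\mu|\le C2^{D\delta/2}M_l\le CN^\delta M_l.$$
By (3), $\|\psi_e''\|_{b,\mu}\le1$. Together with (11), this gives
$$|P\psi_e''(f)|\le2^{-(l+D)/b}\|T_f\|_{1,\mu}+\|O_f\|_{a,\mu}.$$
Hence (10) and Lemma A.3 yield
$$\sum_e|\langle\phi_e',P\psi_e''\rangle_\mu|\le C\big(2^{-D/b}J+2^{(l-J)/b}\big)M_l\le CN^\delta M_l.$$

*Step 4: the first term.* Stability applies to $\mu^{1/q}T_f$, and $\|\hat\sigma_e\|_{p,\mu}\le2$. Using (7),
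$$|P\hat\sigma_e(f)|\le\frac{\|T_f\|_{q,\mu}}\Lambda+2\|O_f\|_{q,\mu}\le2^N\Big(\frac{\|T_f\|_{1,\mu}}\Lambda+2\|O_f\|_{a,\mu}\Big).$$
Also $\sum_e|\hat\omega_e'(f)|\le C2^{3N}$. This follows from (10) if $q=a$. If $q=b$, it follows from (11) and Cauchy–Schwarz over fewer than $2^{l+D}$ entries. Since $J\ge4bN$ and $\Lambda\ge2^{J+N}$, we get
$$\sum_e|\langle P\hat\sigma_e,\hat\omega_e'\rangle_\mu|\le C2^{4N}\big(J/\Lambda+2^{-J/b}\big)M_l\le CM_l.$$
Summing (12) now gives
$$\sum_e\langle\sigma_e',\omega_e\rangle\le CN^\delta M_l.\tag{13}$$

*Step 5: the two conclusions.* If $i=i'$, then $\langle\sigma_e,\omega_e\rangle=0$ by (3). So $\langle\sigma_e',\omega_e\rangle=-\langle\sigma_e'',\omega_e\rangle$ is the sum of $|\theta_e^i(f)|^p$ over the tail. Add (13) for $i=i'=0$ and for $i=i'=1$, and apply (8). This proves the first inequality.

For $(i,i')=(0,1)$, we have $\sigma_e'=1_e-\theta'$, where $\theta'$ is a restriction of $\theta_e^0$ to a set of edges. By (3) and Young's inequality,
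$$\langle\sigma_e',\omega_e^1\rangle\ge\rho_X(e)-\frac{\rho_{S_e}(e)}p-\frac{\rho_X(e)}q=\frac{\rho_X(e)-\rho_{S_e}(e)}p.$$
With (13), this proves the second inequality. □

### A.4 Summing over scales

Let $\tau=\tau_0N^{-\delta}$, where $\tau_0\in(0,1)$ will be chosen depending only on $p$. Since $N$ is large, $\tau\le\gamma/2$ and $\tau D\le1$. For integers $j$, put
$$\Psi_j=2^{\tau\min\{N,\,\max\{j-N,\,0\}\}},\qquad\text{and let}\qquad Z=\sum_{j\ge0}\Psi_jH_j<\infty.$$
We have $\Psi_l\le2^{\tau|l-j|}\Psi_j$. So (9) gives
$$\sum_{l=N}^{2N}\Psi_lM_l\le C(m+Z),\tag{14}$$
with $C$ independent of $\tau_0$.

Multiply the first inequality of Lemma A.4 by $\Psi_{l+1}-\Psi_l\le\tau\Psi_l$, and sum over $N\le l<2N$. The left side telescopes, so (14) yields
$$\sum_jH_j(\Psi_{j-D}-1)\le C\tau_0(m+Z).$$
By (8) and $\Psi_{j-D}\ge\Psi_j/2$, the left side is at least $Z/2-6m$. For small enough $\tau_0$, it follows that $Z\le Cm$.

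Now (14) gives $M_{2N}\le C2^{-\tau N}m$. The second inequality of Lemma A.4, with $l=2N$, bounds the mean of $\rho_X(e)-\rho_{S_e}(e)$ by
$$CN^\delta\,2^{-\tau_0N^{2/b}}.$$
Since $N\asymp\log\Lambda$, Proposition A.2 follows. □

### A.5 Completing the proofs

*Proof of Theorem 3.6.* For large $k$, apply Lemma A.1 and Proposition A.2 with $\Lambda=k^{1/C}$. For bounded $k$, take $S_e=\emptyset$ and enlarge the constant. For $p=2$, the bound $4/k$ follows from (6) and Theorem 3.4. □

*Proof of Corollary 3.7.* Let $r^{-1/p}\nabla g$, with $g=0$ off $S_e$, attain the maximum in (4). Set $g$ to zero on every component of the subgraph induced by $S_e$ that contains no end of $e$. This preserves $\nabla g(e)$ and increases no $|\nabla g(f)|$. The remaining components have at most $k$ edges, so they lie in $B_k(e)$. Hence $\rho_{B_k(e)}(e)\ge\rho_{S_e}(e)$.

Along a Benjamini–Schramm convergent sequence, the distribution of $pres_{B_k(e)}(e)$ converges for each $k$, because this quantity depends only on a bounded neighborhood of $e$. By (2), it approximates $pres(e)$ in mean as $k\to\infty$, uniformly over graphs. □

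*Proof of Theorem 3.8.* Take $\Lambda=(2\lambda)^{-1/3}$. By Lemma A.1, the search returns a $\Lambda$-stable set of the stated size. If $C$ is large enough, Proposition A.2 bounds the mean error by $\varepsilon^2$. Apply Markov's inequality. □

## B Proof of Theorem 3.9

Take $\pi\equiv1$ and $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $k_j=\min\{2^j,n\}$ and $\nu_x^j=\mathcal P_{k_j}1_x$. Then $\nu_x^0=1_x$, and $\nu_x^J$ is uniform. For all $j\ge0$, put
$$m_j=\Delta2^{j+1},\qquad h_j=\#\{1\le\ell\le sp(s,t):V(\ell)<2^{j+1}\},\qquad\Sigma=\sum_{j\ge0}m_j^{1-p}h_j^p.$$
Since $h^p\asymp\sum_{\ell\le h}\ell^{p-1}$, exchanging the sums gives $\Sigma\asymp F_p(s,t)$, with constants depending only on $p$. It remains to prove that $c\Sigma\le pres(s,t)$ and $R_p(s,t)^p\le C\kappa^{p/2}\Sigma$.

*Step 1: the lower bound.* Let $Y$ be any unit flow from $s$ to $t$. Let $\bar Y(i)$ be the mean of its $i$ largest absolute entries, padded with zeros.

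For $1\le\ell\le h_j$, the edges leaving $\{z:sp(s,z)<\ell\}$ form disjoint cuts between $s$ and $t$. Together they contain at most $m_j$ edges, so $h_j\le m_j\bar Y(m_j)$. As $\bar Y$ is nonincreasing, Hardy's inequality gives
$$\Sigma\le\sum_jm_j\bar Y(m_j)^p\le2\sum_{i\ge1}\bar Y(i)^p\le2q^p\|Y\|_p^p.$$

*Step 2: spreading in stages.* Fix $j<J$. We claim that $\mathcal P_{k_{j+1}}\nu_x^j=\nu_x^{j+1}$. By Lemma 3.2, write
$$\nu_x^j=1_x-Lu,\qquad\mathcal P_{k_{j+1}}\nu_x^j=\nu_x^j-Lv_x^j.$$
If $u(z)>0$, then $\nu_x^j(z)=1/k_j>1/k_{j+1}$. Spreading does not decrease the mass where $v_x^j=0$, so $v_x^j(z)>0$. Thus $u+v_x^j$ satisfies the criterion of Lemma 3.2 for $1_x$ at scale $k_{j+1}$, which proves the claim.

It follows that
$$I_2(s,t)=\sum_{j<J}Y_j,\qquad Y_j=\nabla(v_s^j-v_t^j),$$
and $Y_j$ is supported on at most $2m_j$ edges. Put
$$\alpha_j=\|\nu_s^j-\nu_s^{j+1}\|_*,\qquad\beta_j=\|\nu_s^j-\nu_t^j\|_*.$$
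By transitivity, $\alpha_j$ is unchanged when $s$ is replaced by $t$, so $\|Y_j\|_2\le2\alpha_j$. Nearest-point maps are contractions, so also $\|Y_j\|_2\le2\beta_j$.

*Step 3: a volume bound.* This step parallels the use of spectral embeddings by Lyons and Oveis Gharan (2018).

The quantity $\|\nu_x^j-\nu_y^j\|_*$ is constant on each orbit of edges. Each orbit has at least $n\Delta/(2\kappa)$ edges. So Theorem 3.3 gives
$$\|\nu_x^j-\nu_y^j\|_*\le\epsilon_j:=2\sqrt{\kappa/m_j}\qquad\text{for every edge }(x,y).\tag{15}$$

Let $A=\{z:\|\nu_z^j-\nu_s^j\|_*<\alpha_j\}$. By transitivity, $\sum_z\nu_z^j(y)$ does not depend on $y$, and hence equals 1. If $|A|\ge k_{j+1}$, the average of $\nu_z^j$ over $A$ therefore belongs to $\mathcal C_{k_{j+1}}$. Its distance from $\nu_s^j$ is less than $\alpha_j$, which contradicts Step 2. So $|A|<2^{j+1}$.

If $h_j<sp(s,t)$, then $V(h_j+1)\ge2^{j+1}$. Some node within $h_j$ hops of $s$ then lies outside $A$, and (15) gives $\alpha_j\le h_j\epsilon_j$. If $h_j=sp(s,t)$, then (15) gives $\beta_j\le h_j\epsilon_j$. In both cases,
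$$\|Y_j\|_2\le4h_j\sqrt{\kappa/m_j}.\tag{16}$$

*Step 4: summation.* Assign each edge to the first $j$, if any, for which $Y_j$ is nonzero on it. At most $2m_j$ edges are assigned to $j$, and on them $I_2(s,t)=\sum_{i\ge j}Y_i$. By Hölder's inequality,
$$R_p(s,t)^p\le\sum_{j<J}(2m_j)^{1-p/2}\Big(\sum_{j\le i<J}\|Y_i\|_2\Big)^p\le C\sum_{j<J}m_j^{1-p/2}\|Y_j\|_2^p.$$
The second inequality is Young's convolution inequality for the kernel $2^{-(i-j)(1/p-1/2)}$, $i\ge j$, which is summable because $p<2$. Inserting (16) gives $R_p(s,t)^p\le C\kappa^{p/2}\Sigma$. □
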